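# Angular and Cauchy estimation over all norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The angular Gaussian and multivariate Cauchy models are parametrized by the Euclidean norms on $\mathbb R^{q+1}$ or the Hermitian norms on $\mathbb C^{q+1}$. We let the parameter be an arbitrary norm and describe the set of maxima of the log-likelihood for every Borel probability measure, over both fields. We give necessary and sufficient conditions for boundedness and for existence of a maximum; in the critical case the existence criterion is recursive in the dimension. When maxima exist, they form a convex set of dimension at most $q$, generated by a non-linear direct sum decomposition. In particular, a sample in general position has a unique estimate if its size exceeds $q+1$ and is prime to $q+1$. We also determine the equality cases of Saroglou's dual logarithmic Brunn–Minkowski inequality for symmetric convex bodies.

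*AMS subject classifications:* 62H11; 62G07; 52A40

*Keywords:* Angular Gaussian; Multivariate Cauchy; Directional and shape analysis; Nonparametric maximum likelihood; Convex bodies

## 1. Introduction

An angular Gaussian distribution is the law of the axis of a central normal vector; in an affine chart it becomes a Cauchy distribution. The real model serves in directional analysis and the complex one in shape analysis. Both impose ellipsoidal contours on the underlying vector. If we only ask this vector to be symmetric and log-concave, we obtain an infinite-dimensional model whose parameter is a norm.

For the Gaussian model, maximum likelihood estimates (MLE's) are well understood. After Tyler [16] and Kent and Tyler [11], Auderset, Mazza and Ruh [2] described the set of maxima for an arbitrary probability measure. Their criterion has counterparts for Grassmannians [3], boundaries of symmetric spaces [10] and actions of reductive groups [5,6], all with a finite-dimensional parameter. On the nonparametric side, the log-concave MLE is treated in [7] for samples and in [8] for general measures. Seregin and Wellner [14] prove existence for large samples in classes with Cauchy tails, and raise the question of uniqueness.

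The work closest to ours is geometric. Saroglou [13, Section 6] proved a dual logarithmic Brunn–Minkowski inequality, which gives the convexity property of our log-likelihood. He left its equality cases open and suggested that they come from direct sums. These equality cases govern the set of MLE's.

Our main result (Theorem 1, Section 3) extends the description in [2] from ellipsoids to all norms. Its principal part says that non-uniqueness always comes from a decomposition into at most $q+1$ summands, but that the summands need not be linear. The theorem also decides when the Gaussian likelihood is bounded in the critical case, which the main theorem of [2] does not.

Section 2 introduces the model. Sections 4 and 5 deal with convexity and the likelihood equation, and Section 6 with existence. The set of maxima is determined in Sections 7 and 8. Appendix A returns to Saroglou's question.

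## 2. Angular and Cauchy models generated by a norm

Let $\mathbb F=\mathbb R$ or $\mathbb C$, $\iota=\dim_{\mathbb R}\mathbb F$ and $d=\iota(q+1)$. We identify $\mathbb F^{q+1}$ with $\mathbb R^d$, with real scalar product $\langle\cdot,\cdot\rangle$ and length $|\cdot|$. The axis of $x\ne0$ is $[x]\in\mathbb F\mathrm P^q$. Norms are norms over $\mathbb F$, with the topology of uniform convergence on $\{|x|=1\}$.

For a norm $N$, put $Z(N)=\int e^{-N(x)}dx$, which is $d!$ times the volume of its unit ball. By polar coordinates, the axis of a random vector of density $e^{-N}/Z(N)$ has density

$$f_N([x])=\frac{Z(|\cdot|)}{Z(N)}\left(\frac{|x|}{N(x)}\right)^{d}\tag{1}$$

with respect to the uniform distribution. It determines $N$ up to a positive factor. In the affine chart $y\mapsto[(y,1)]$, the Lebesgue density is proportional to $N(y,1)^{-d}$.

The norms $\|x\|_\theta=(x^*\theta^{-1}x)^{1/2}$, with $\theta$ positive definite of determinant 1, give the angular Gaussian and Cauchy distributions. More generally, let $f$ be a log-concave density invariant under scalars of modulus 1. By a theorem of Ball [4], $x\mapsto(\int_0^\infty r^{d-1}f(rx)\,dr)^{-1/d}$ is a norm. So the family (1) consists exactly of the laws of the axes of such log-concave vectors.

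## 3. Maximum likelihood estimates and the main theorem

Let $P$ be a Borel probability measure on $\mathbb F\mathrm P^q$. Its log-likelihood is $\ell_P(N)=\int\log f_N\,dP=\log Z(|\cdot|)-d\,\rho_P(N)$, where

$$\rho_P(N)=\int\log\frac{N(x)}{|x|}\,dP([x])+\frac1d\log Z(N).$$

An *MLE* of $P$ is a norm minimizing $\rho_P$. Proportional norms count as the same estimate. We write $\ell_P^{\mathcal G}(\theta)=\ell_P(\|\cdot\|_\theta)$ for the angular Gaussian log-likelihood.

For an $\mathbb F$-linear subspace $V\ne0,\mathbb F^{q+1}$, let $P(V)$ be the probability of the set of axes in $V$. Following [2], call $V$ *elliptic*, *parabolic* or *hyperbolic* according as $P(V)$ is less than, equal to or greater than $\dim_{\mathbb F}V/(q+1)$. We use three facts from [2, Theorems 1 and 2]:

- $-\ell_P^{\mathcal G}$ is convex along the geodesics of the symmetric space of matrices $\theta$;
- it has a unique minimum if all non-trivial subspaces are elliptic;
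- it is unbounded below if some subspace is hyperbolic.

Let $V$ be parabolic, and let $\bar x$ be the orthogonal projection of $x$ onto $V^\perp$. Denote by $P_V$ the conditional law of $[x]$ given $x\in V$, and by $\bar P$ that of $[\bar x]$ given $x\notin V$. Put

$$J(V)=\int_{x\notin V}\log\frac{\operatorname{dist}(x,V)}{|x|}\,dP([x])\in[-\infty,0].$$

A *section* is an $\mathbb F$-homogeneous map $\sigma:V^\perp\to\mathbb F^{q+1}$ with $\sigma(u)-u\in V$. Borrowing a term from [17], we say that a norm $\bar N$ on $V^\perp$ *controls* $\sigma$ if, for some constant $C$ and all $u,u'$,

$$|\sigma(u)+\sigma(u')-\sigma(u+u')|\le C\big(\bar N(u)+\bar N(u')-\bar N(u+u')\big).\tag{2}$$

Finally, let $k_1,\dots,k_s$ be positive integers with sum $q+1$. A *splitting of dimensions* $k_1,\dots,k_s$ is a family of continuous $\mathbb F$-homogeneous maps $v_j:\mathbb F^{q+1}\to\mathbb F^{q+1}$, with sum the identity, such that the maps $T_r=\sum r_jv_j$, $r\in(0,\infty)^s$, satisfy

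$$v_j\circ T_r=r_jv_j,\qquad \operatorname{vol}(T_rB)=\prod_j r_j^{\iota k_j}\operatorname{vol}(B)\quad\text{for all Borel sets }B.\tag{3}$$

The projectors of a direct sum decomposition are the linear example.

**Theorem 1.** *Let $P$ be any Borel probability measure on the real or complex projective space $\mathbb F\mathrm P^q$.*

1. *If all non-trivial subspaces are elliptic, the MLE's normalized by $Z=1$ form a non-empty compact set.*
2. *If some subspace is hyperbolic, then $\sup\ell_P=\infty$.*
3. *Suppose that no subspace is hyperbolic and that $V$ is parabolic.*
   - (a) *$\sup\ell_P$ is finite if and only if $J(W)>-\infty$ for every parabolic $W$. The same holds for $\sup\ell_P^{\mathcal G}$.*
   - (b) *$P$ has an MLE if and only if $P_V$ has an MLE and some MLE of $\bar P$ controls a section $\sigma$ with $x=\sigma(\bar x)$ for $P$-almost all axes outside $V$. The set of normalized MLE's is then not compact.*
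4. *Whenever $P$ has an MLE, there are an MLE $N$ and a splitting $v_1,\dots,v_s$ of dimensions $k_1,\dots,k_s$ with the following properties.*
   - (a) *The closed sets $S_j=\{[x]\in\operatorname{supp}P: v_j(x)=x\}$ partition $\operatorname{supp}P$, and $P(S_j)=k_j/(q+1)$.*
   - (b) *The MLE's of $P$ are exactly the convex functions of the form*
   $$N_a(x)=a_1N(v_1(x))+\dots+a_sN(v_s(x))\qquad(a_1,\dots,a_s>0).$$
   *Up to a positive factor, they form a convex set of dimension $s-1\le q$.*

Parts 1 and 2 follow quickly from [2]; the substance lies in parts 3 and 4. Part 4(a) immediately gives a uniqueness criterion.

**Corollary 1.** *Suppose that all non-trivial subspaces are elliptic and that no relatively open and closed subset of $\operatorname{supp}P$ has probability $k/(q+1)$ for an integer $1\le k\le q$. Then $P$ has exactly one MLE.*

Here are some special cases.

- An absolutely continuous $P$ with connected support has a unique MLE.
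- Suppose that a sample of size $n>q+1$ is in general position, so that a proper subspace of dimension $k$ contains at most $k$ data. If $n$ is prime to $q+1$, the sample has a unique MLE.
- On the real line, let $P=\frac12\delta_0+\frac12\nu$ with $\nu$ non-atomic. The Cauchy likelihood is bounded if and only if $\int_{|y|<1}\log|y|\,d\nu>-\infty$.

Ellipticity alone does not give uniqueness. The example in Section 5 is elliptic and has $s=q+1$.

## 4. Convexity of the log-likelihood

A *frame* of a norm $N$ is a random $d$-tuple $X=(X_1,\dots,X_d)$ with $N(X_i)=1$, such that $Y=\sum\lambda_iX_i$ has density $e^{-N}/Z(N)$. Here the $\lambda_i$ are standard exponential variables, independent of each other and of $X$. The *vertex law* $P_X$ is the average of the laws of the axes $[X_i]$. Frames replace the triangulations used for polytopes and, in [7], for log-concave estimates.

**Lemma 1.** *If the unit ball of $N$ is the convex hull of a compact set $K$, then $N$ has a frame with values in $K^d$.*

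**Proof.** The definition of a frame makes sense for the gauge of any polytope with $0$ in its interior. Triangulate the boundary of the polytope without new vertices, and choose the simplex $(x_1,\dots,x_d)$ with probability proportional to $|\det(x_1,\dots,x_d)|$. A linear change of variables on each cone shows that this is a frame.

Apply this to the convex hulls of increasing finite subsets of $K$ with dense union. Their gauges converge to $N$, and any weak limit point of their frames is a frame of $N$. □

For a frame, $N(Y)\le\sum\lambda_i$ and both sides have expectation $d$, so they are almost surely equal. Computing the expectation of $f(Y)e^{N(Y)}$ therefore gives

$$\int f(x)\,dx=Z(N)\,\mathbb E\int_{\mathbb R_+^d}f\Big(\sum\lambda_iX_i\Big)d\lambda\qquad(f\ge0).\tag{4}$$

Take $f=e^{-N'}$ for another norm $N'$. The triangle inequality and Jensen's inequality yield

$$\frac{Z(N')}{Z(N)}\ge\mathbb E\prod_i\frac1{N'(X_i)}\ge\exp\Big(-\sum_i\mathbb E\log N'(X_i)\Big).\tag{5}$$

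For $0<t<1$, let $N\#_tN'$ be the norm whose unit ball is the convex hull of $\{N^{1-t}N'^{\,t}=1\}$. Thus $N\#_tN'\le N^{1-t}N'^{\,t}$. Choose a frame of this norm with values in that set, and apply (5) to $N$ and to $N'$. We recover Saroglou's inequality [13]

$$Z(N\#_tN')\le Z(N)^{1-t}Z(N')^t.\tag{6}$$

Hence $\rho_P(N\#_tN')\le(1-t)\rho_P(N)+t\rho_P(N')$. For two MLE's there must be equality throughout, which proves the following.

**Proposition 1.** *If $N,N'$ are MLE's of $P$ with $Z(N)=Z(N')=1$, then $N\#_tN'$ is an MLE with $Z=1$, and it equals $N^{1-t}N'^{\,t}$ on the axes of $\operatorname{supp}P$.*

## 5. The likelihood equation

**Theorem 2.** *A norm $N$ is an MLE of $P$ if and only if it has a frame $X$ with $P_X=P$. Given such a frame, a norm $N'$ is an MLE if and only if $\prod N'(X_i)$ is almost surely constant and, almost surely,*

$$N'\Big(\sum\lambda_iX_i\Big)=\sum\lambda_iN'(X_i)\quad\text{for all }\lambda\in\mathbb R_+^d.$$

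*The constant is then $Z(N)/Z(N')$.*

**Proof.** If $P_X=P$, then (5) reads $\rho_P(N')\ge\rho_P(N)$, and the stated conditions are those for equality in (5).

Conversely, let $N$ be an MLE and $K=\{x:N(x)=1,\ [x]\in\operatorname{supp}P\}$. This set spans $\mathbb F^{q+1}$, since otherwise its span would be hyperbolic. The norm with unit ball $\operatorname{conv}K$ is at least $N$ and agrees with $N$ on $K$. By minimality it is $N$.

Let $\psi$ be continuous on $\operatorname{supp}P$. For $\tau>0$, let $N^\tau$ have unit ball $\operatorname{conv}\{e^{\tau\psi([x])}x:x\in K\}$. By Lemma 1 it has a frame $(e^{\tau\psi([X_i^\tau])}X_i^\tau)_i$ with $X_i^\tau\in K$. Then

$$\tau\int\psi\,dP\le\frac1d\log\frac{Z(N^\tau)}{Z(N)}\le\frac\tau d\sum_i\mathbb E\,\psi([X_i^\tau]).$$

The first inequality follows from $\rho_P(N^\tau)\ge\rho_P(N)$ and $N^\tau\le e^{-\tau\psi}$ on $K$. The second is (5) for the frame of $N^\tau$.

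A weak limit point as $\tau\to0$ is a frame $X$ of $N$ in $K^d$ with $\int\psi\,dP\le\int\psi\,dP_X$. The vertex laws of the frames of $N$ in $K^d$ form a convex, weakly compact set. As $\psi$ was arbitrary, this set contains $P$ by the Hahn–Banach theorem. □

**Example.** Let $\mathbb F=\mathbb R$ and $X_j=\varepsilon_1e_{\pi(1)}+\dots+\varepsilon_je_{\pi(j)}$, with independent uniform signs $\varepsilon_i$ and permutation $\pi$. The cones spanned by these tuples tile $\mathbb R^d$, and $X$ is a frame of the maximum norm. Let $P=P_X$. By Theorem 2, all the norms

$$w_1|x|_{(1)}+\dots+w_d|x|_{(d)}\qquad(w_1\ge\dots\ge w_d\ge0,\ w_1>0)$$

are MLE's, where $|x|_{(1)}\ge\dots\ge|x|_{(d)}$ are the ordered absolute coordinates. They include the $\ell_1$ and $\ell_\infty$ norms, and they form a set of dimension $q$ up to a factor.

Nevertheless, every non-trivial $V$ is elliptic. By symmetry $\int xx^*/|x|^2\,dP=I/d$. So $P(V)\le\dim V/d$, with equality only if each axis of the support lies in $V$ or $V^\perp$. This is impossible, since $(1,\dots,1)$ is orthogonal to no coordinate axis.

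## 6. Behaviour at infinity and existence of MLE's

**Proof of Theorem 1, parts 1 and 2.** Part 2 holds because the model contains the Gaussian one.

The John ellipsoid of the unit ball of $N$ is unique, hence invariant under scalars of modulus 1. So $c\|\cdot\|_\theta\le N\le c\sqrt d\,\|\cdot\|_\theta$ for some $\theta$ and $c>0$, and

$$\ell_P(N)\le\ell_P^{\mathcal G}(\theta)+\tfrac d2\log d.\tag{7}$$

In the elliptic case, $-\ell_P^{\mathcal G}$ is convex with a unique minimum. It thus grows at least linearly with the distance from that minimum. By (7) and the Arzelà–Ascoli theorem, the sets $\{N:Z(N)=1,\ \ell_P(N)\ge b\}$ are compact. Part 1 follows from the continuity of $\ell_P$. □

**Proof of part 3.** Let $\kappa=P(V)$. Given $N$, let $N_V$ be its restriction to $V$ and let $\bar N(u)=\min_{v\in V}N(u+v)$ for $u\in V^\perp$. Choose $\sigma(u)\in u+V$ with $N(\sigma(u))=\bar N(u)$. Then

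$$N(\sigma(u)+v)\le\bar N(u)+N_V(v)\qquad(v\in V).\tag{8}$$

Integration over the cosets of $V$ gives $Z(N)\ge Z(N_V)Z(\bar N)$, an inequality of Rogers and Shephard [12]. Since also $N(x)\ge\bar N(\bar x)$,

$$\rho_P(N)\ge\kappa\rho_{P_V}(N_V)+(1-\kappa)\rho_{\bar P}(\bar N)+J(V).\tag{9}$$

Conversely, take any norms $N_V$ and $\bar N$. By monotone convergence, the value of $\rho_P$ at the norm $\varepsilon N_V(x-\bar x)+\bar N(\bar x)$ tends to the right side of (9) as $\varepsilon\downarrow0$. Thus

$$\inf\rho_P=\kappa\inf\rho_{P_V}+(1-\kappa)\inf\rho_{\bar P}+J(V).\tag{10}$$

(a) Necessity follows from (10), which holds for every parabolic subspace. For sufficiency we use induction on $q$, the case $q=0$ being trivial. A non-trivial $W\subset V$ has the same type for $P_V$ as for $P$. A non-trivial $W\subset V^\perp$ has the same type for $\bar P$ as $V\oplus W$ has for $P$. The corresponding integrals for $P_V$ and $\bar P$ are at least $J(W)/\kappa$ and $J(V\oplus W)/(1-\kappa)$. By part 1 or the induction hypothesis, all terms of (10) are finite. The Gaussian statement follows from (7).

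(b) If $N$ is an MLE, then (9) and (10) show that $N_V$ and $\bar N$ are MLE's and that (9) is an equality. Hence $Z(N)=Z(N_V)Z(\bar N)$. Since $\int_Ve^{-N(u+v)}dv$ is continuous in $u$, (8) is an equality for all $u$ and $v$.

In particular $\sigma(u)$ is unique, hence homogeneous in $u$. The triangle inequality for $\sigma(u)+\sigma(u')$ now gives (2). Equality in (9) also requires $N(x)=\bar N(\bar x)$, that is $x=\sigma(\bar x)$, almost everywhere outside $V$.

Conversely, let $N_V$, $\bar N$ and $\sigma$ be as in the statement. By (2),

$$x\mapsto\varepsilon N_V(x-\sigma(\bar x))+\bar N(\bar x)$$

is a norm for small $\varepsilon>0$. It gives equality in (9), so it is an MLE. As $\varepsilon\to0$, no rescaling of these norms has a norm as a limit point. □

## 7. Local structure of a segment of MLE's

Fix two MLE's $N_{-1},N_1$ with $Z=1$. Put $N_t=N_{-1}\#_{(1+t)/2}N_1$ for $|t|<1$, and $\varphi=\log(N_1/N_0)$. The function $\varphi$ is bounded and locally Lipschitz on $\mathbb R^d\setminus\{0\}$. Call $z\ne0$ *pure* if $N_t(z)=e^{t\varphi(z)}N_0(z)$ for all $t\in[-1,1]$. By Proposition 1, $z$ is pure whenever $[z]\in\operatorname{supp}P$.

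Let $X$ be a frame of $N_0$ with $P_X=P$, and let $\mathcal X$ be the compact support of its law. By Theorem 2 and continuity, every $(x_1,\dots,x_d)\in\mathcal X$ satisfies

$$N_t\Big(\sum\lambda_ix_i\Big)=\sum\lambda_ie^{t\varphi(x_i)}\quad(\lambda\in\mathbb R_+^d,\ |t|\le1),\qquad\sum\varphi(x_i)=0.\tag{11}$$

The *spectrum* of such a tuple is the multiset of the $\varphi(x_i)$. Our aim is to show that it is constant on $\mathcal X$.

For a triangulated polytope this is easy. Adjacent simplices share $d-1$ vertices, and (11) determines the remaining value, so the triangulation is balanced in the sense of Stanley [15]. A general frame has no adjacent simplices. We shall replace each simplex by a linear operator attached to an extreme point of a dual ball.

A *decomposition* of $x$ is a finite sum $x=\sum z_i$ of pure vectors with $N_t(x)=\sum N_t(z_i)$ for all $t$. Omitting terms, or multiplying them by positive numbers, gives again a decomposition, as one sees by taking a supporting functional of $N_t$ at $x$. For an interval $I$, let $x_I$ be the sum of the terms with $\varphi(z_i)\in I$. At this stage $x_I$ may depend on the decomposition.

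The vectors $\sum\lambda_ix_i$ in (11) form a closed set, which has full measure by (4). So every $x$ has a decomposition of this form. Put

$$\|x\|=\int_{-1}^1N_t(x)\,dt,\qquad\mu_x=\sum_i\|z_i\|\,\delta_{\varphi(z_i)},\qquad m_g(x)=\int g\,d\mu_x.$$

With $w(c)=\int_{-1}^1e^{tc}dt$, we have $N_t(x)=\int e^{tc}w(c)^{-1}d\mu_x(c)$. Hence $\mu_x$ depends only on $x$. It has at most $d$ atoms, all in a fixed compact interval.

**Lemma 2.** *For every smooth $g$, the functions $C\|\cdot\|\pm m_g$ are sublinear for large $C$. In particular, $m_g$ is Lipschitz.*

**Proof.** The signed measure $\nu=(\mu_x+\mu_{x'}-\mu_{x+x'})/w$ has at most $3d$ atoms $c_0,c_1,\dots$. Its Laplace transform $\hat\nu(t)=N_t(x)+N_t(x')-N_t(x+x')$ is non-negative on $[-1,1]$.

Write $\int f\,d\nu=\sum_kb_kf[c_0,\dots,c_k]$ in terms of divided differences. The $k$th divided difference of $c\mapsto e^{tc}$ is continuous in $t$ and the nodes, and vanishes to order exactly $k$ at $t=0$, even if nodes coincide. These functions of $t$ are thus linearly independent for every choice of nodes. By compactness, $\sum|b_k|\le C\int_{-1}^1|\hat\nu|$ uniformly in the nodes.

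The divided differences of $f=wg$ are bounded, so

$$|m_g(x)+m_g(x')-m_g(x+x')|\le C_g\big(\|x\|+\|x'\|-\|x+x'\|\big).$$

Since $m_g$ is positively homogeneous, the lemma follows. □

For a sublinear function $D:\mathbb R^d\to[0,\infty)$, let $L(D)$ be the orthogonal complement of the linear space of all $\eta$ such that $|\langle\eta,\cdot\rangle|\le CD$ for some $C$.

**Lemma 3.** *We have $\operatorname{dist}(x,L(D))\le CD(x)$ for some $C$. The set $\{x\in L(D):D(x)\le1\}$ contains balls of $L(D)$ of arbitrarily large radius.*

**Proof.** For the first claim, use a basis of $L(D)^\perp$.

Suppose the second fails. By John's theorem, the minimal width of a convex body is at most a dimensional constant times its inradius. Apply this to bounded truncations of the set and pass to a limit. We obtain a unit vector $\eta\in L(D)$ with $|\langle\eta,\cdot\rangle|\le CD$ on $L(D)$. As $D$ is Lipschitz, the first claim extends this bound to $\mathbb R^d$ with a larger $C$. So $\eta\perp L(D)$, a contradiction. □

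Let $M$ be the product of the law of $X$ and Lebesgue measure on $\mathcal X\times(0,\infty)^d$. By (4), the map $Y=\sum\lambda_ix_i$ sends $M$ to Lebesgue measure. Let $\alpha_I$ be the number of indices with $\varphi(x_i)\in I$, and $Y_I$ the corresponding partial sum.

**Lemma 4.** *Let $B$ be compact, $\beta$ an integer and $\varepsilon>0$. Suppose that for $r=2$ and $r=\frac12$ there is a Borel set of volume at most $(1+\varepsilon)r^\beta\operatorname{vol}B$ which contains $Y+(r-1)Y_I$ whenever $Y\in B$. Then*

$$M(Y\in B,\ \alpha_I\ne\beta)\le4\varepsilon\operatorname{vol}B.$$

**Proof.** Multiplying by $r$ those $\lambda_i$ for which $\varphi(x_i)\in I$ has Jacobian $r^{\alpha_I}$. Hence $\int_{Y\in B}r^{\alpha_I-\beta}dM\le(1+\varepsilon)\operatorname{vol}B$. Add the two inequalities, and note that $2^k+2^{-k}-2\ge\frac12$ for integers $k\ne0$. □

**Theorem 3.** *Let $\xi$ be an extreme point of the dual unit ball of $\|\cdot\|$, and $D(x)=\|x\|-\langle\xi,x\rangle$. There is a real diagonalizable operator $A_\xi$ on $\mathbb R^d$, of trace zero, with the following property. Let $c\in\mathbb R$, and let $\Pi_c$ be the spectral projector of $A_\xi$ at $c$, zero if $c$ is not an eigenvalue. For every sufficiently small open interval $I$ centred at $c$, there is a constant $C$ such that*

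$$|x_I-\Pi_cx|\le CD(x)\tag{12}$$

*for all $x$ and all decompositions of $x$.*

**Proof.** *Step 1: linear parts.* Extremality of $\xi$ gives $L(D)=\mathbb R^d$.

Let $h_\pm=C\|\cdot\|\pm m_g$ be sublinear. Since $2C\xi\le h_++h_-$, the addition rule for support functions gives $2C\xi=\xi_++\xi_-$ with linear $\xi_\pm\le h_\pm$. The non-negative functions $h_\pm-\xi_\pm$ have sum $2CD$. So $\xi_g=(\xi_+-\xi_-)/2$ satisfies

$$|m_g(x)-\langle\xi_g,x\rangle|\le CD(x).\tag{13}$$

As $L(D)=\mathbb R^d$, an estimate of this form determines $\xi_g$. Thus $\xi_g$ is linear in $g$.

Let $\Lambda$ be the set of $c$ such that every neighbourhood of $c$ contains the support of some $g$ with $\xi_g\ne0$. By a partition of unity, $\xi_g=0$ whenever $g$ vanishes near $\Lambda$.

The set $\Lambda$ has at most $d$ points. Otherwise there would be $d+1$ functions $g$ with disjoint supports and $\xi_g\ne0$. By Lemma 3, $\{D\le1\}$ is not covered by finitely many slabs. So (13) would give a point $x$ at which all $d+1$ numbers $m_g(x)$ are non-zero, although $\mu_x$ has at most $d$ atoms.

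*Step 2: subspaces.* Write $\Lambda=\{c_1,\dots,c_p\}$. Take disjoint intervals $I_j=(c_j-\delta,c_j+\delta)$ and smooth functions $0\le\chi_j\le1$, supported in $I_j$ and equal to 1 near $c_j$. The vector $\xi_j=\xi_{\chi_j}$ does not depend on these choices. For $\chi_0=1-\sum\chi_j$, we have $\xi_{\chi_0}=0$.

Using one such choice, fix $C_0$ so large that

$$D_j(x):=C_0D(x)+\|x\|-\langle\xi_j,x\rangle\ \ge\ D(x)+\|x\|-m_{\chi_j}(x)\ \ge\ D(x).$$

Put $L_j=L(D_j)$. For $l\ne j$ we have $0\le m_{\chi_l}\le\|\cdot\|-m_{\chi_j}$. So $|\langle\xi_l,\cdot\rangle|\le CD_j$ by (13), and $\xi_l$ vanishes on $L_j$.

Now keep the $D_j$ and $L_j$ fixed and let $\delta$ be arbitrarily small. Constants may depend on $\delta$. For any decomposition of $x$,

$$\Big\|x-\sum_jx_{I_j}\Big\|\le CD(x),\qquad\|x_{I_j}\|\le\langle\xi_j,x\rangle+CD(x),\qquad\operatorname{dist}(x_{I_j},L_j)\le CD(x).\tag{14}$$

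Indeed, the first two left sides are at most $m_{\chi_0}(x)$ and $m_{\chi_0+\chi_j}(x)$. For the third, note that $D$ is additive over a decomposition, so $D(x_{I_j})\le D(x)$. The second estimate applied to $x_{I_j}$ then gives $D_j(x_{I_j})\le CD(x)$, and Lemma 3 applies.

By (14), $\operatorname{dist}(x,\sum L_j)\le CD(x)$. Hence $\sum L_j=\mathbb R^d$.

*Step 3: a trace identity.* We claim that, for every numbering of $\Lambda$,

$$\sum_j\beta_jc_j=0,\qquad\beta_j=\dim(L_1+\dots+L_j)-\dim(L_1+\dots+L_{j-1}).\tag{15}$$

Choose $L_j'\subset L_j$ with $L_1+\dots+L_j=L_1'\oplus\dots\oplus L_j'$ for all $j$. Let $\pi_j$ be the projectors of $\mathbb R^d=\bigoplus L_j'$. By Lemma 3, $L_j\cap\{D_j\le1\}$ contains a translate $B_j$ of a closed ball of $L_j'$ with any prescribed radius $R_j$. Put $B=\sum B_j$.

Let $x=\sum b_j$ with $b_j\in B_j$, so that $D(x)\le p$. For every decomposition of $x$ and all $j,l$,

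$$|\pi_l(x_{I_j}-b_j)|\le C\Big(1+\sum_{i>l}\max_{b\in B_i}|b|\Big),\tag{16}$$

with $C$ independent of the balls. For $j<l$, this follows from the third estimate in (14), as $\pi_lL_j=0$. For $j>l$, it follows from the second, as $\langle\xi_j,x\rangle=\langle\xi_j,b_j\rangle$. The case $j=l$ then follows from the first.

Given $\varepsilon>0$, choose $B_p,B_{p-1},\dots,B_1$ in this order, so that the right side of (16) is at most $\varepsilon R_l$. For $r\in\{2,\frac12\}$, the vectors $x+(r-1)x_{I_j}$ then lie in a fixed translate of a sum of balls of the $L_l'$. The radii are $(1+\varepsilon)R_l$ for $l\ne j$ and $(r+\varepsilon)R_j$ for $l=j$. The volume of this set is at most $(1+2\varepsilon)^dr^{\beta_j}\operatorname{vol}B$.

For small $\varepsilon$, Lemma 4 provides a tuple in $\mathcal X$ with $\alpha_{I_j}=\beta_j$ for all $j$. Since $\sum\beta_j=d$, (11) gives $|\sum\beta_jc_j|\le d\delta$. Letting $\delta\to0$ proves (15).

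*Step 4: independence.* Number $\Lambda$ so that $c_1>\dots>c_p$. Subtract (15) for the reverse order from (15) for this order. Summation by parts gives

$$\sum_{j<p}(c_j-c_{j+1})\big[\dim(L_1+\dots+L_j)+\dim(L_{j+1}+\dots+L_p)-d\big]=0.$$

Every bracket is non-negative, so all vanish and $\mathbb R^d=\bigoplus L_j$. Let $A_\xi$ act on $L_j$ as multiplication by $c_j$. Its trace is zero by (15), and (14) gives (12) for $c\in\Lambda$.

For $c\notin\Lambda$, take $g\ge0$ equal to 1 on $I$ and vanishing near $\Lambda$. Then $\|x_I\|\le m_g(x)\le CD(x)$. □

## 8. Decomposition of the set of MLE's

We use two classical facts.

- The points where the subdifferential of a convex function on $\mathbb R^d$ has dimension at least 2 form an $\mathcal H^{d-1}$-null set [1].
- If a measurable subset of $\mathbb R^d$ has density 0 or 1 at $\mathcal H^{d-1}$-almost every point, then it or its complement is null. This follows from Federer's criterion for finite perimeter and the Gauss–Green theorem [9, Sections 5.8 and 5.11].

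**Theorem 4.** *All tuples in $\mathcal X$ have the same spectrum.*

**Proof.** Call $y\ne0$ *regular* if the subdifferential of $\|\cdot\|$ at $y$ is a segment $[\xi,\xi']$, possibly reduced to a point. Its ends are extreme points of the dual ball. With $D$ defined by $\xi$, we have $D(y)=0$ and

$$D(y+z)=o(|z|)\quad\text{for }z\in H=\{z:\langle\xi-\xi',z\rangle\ge0\}.\tag{17}$$

The same holds for $\xi'$ on $-H$.

*Step 1: the spectrum near a regular point.* Let $c_j$ be the distinct eigenvalues of $A_\xi$, with multiplicities $\beta_j$, and let $I_j$ be small disjoint intervals centred at them. Put $B_\rho=y+\{z\in H:|z|\le\rho\}$.

By (12) and (17), $Y_{I_j}=\Pi_{c_j}Y+o(\rho)$ uniformly for $Y\in B_\rho$. The linear map $\mathrm{id}+(r-1)\Pi_{c_j}$ has determinant $r^{\beta_j}$. So Lemma 4 gives

$$\frac{M(Y\in B_\rho,\ \alpha_{I_j}=\beta_j\text{ for all }j)}{\operatorname{vol}B_\rho}\longrightarrow1\qquad(\rho\to0).\tag{18}$$

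*Step 2: $A=A_\xi$ and $A'=A_{\xi'}$ have the same characteristic polynomial.* Assume $\xi\ne\xi'$ and let $H_0=(\xi-\xi')^\perp$. Apply (12) for both $\xi$ and $\xi'$ to one decomposition of $y+z$, $z\in H_0$. By (17), the spectral projectors of $A$ and $A'$ agree on $H_0$.

Hence $A=A'$ and $A^2=A'^2$ on $H_0$, so $A-A'$ vanishes on $H_0+AH_0$. Either $A=A'$, or $H_0$ is an invariant hyperplane on which they agree. In the second case the remaining eigenvalues agree too, because both traces are zero.

*Step 3: the atoms are locally constant where their number is maximal.* Let $s$ be the largest number of atoms of any $\mu_x$, and let $U$ be the set of $x$ where it is attained. Given $y\in U$, take cut-off functions $\chi_j$ with disjoint supports around the atoms of $\mu_y$.

For $x$ near $y$, all $m_{\chi_j}(x)$ are positive. So $\mu_x$ has exactly one atom in each support, namely

$$c_j(x)=m_{g_j}(x)/m_{\chi_j}(x),\qquad g_j(c)=c\chi_j(c).$$

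Thus $U$ is open and the $c_j$ are locally Lipschitz.

Let $y\in U$ be a point where $\|\cdot\|$ and the $c_j$ are differentiable. By (18) and continuity of the atoms, the distinct eigenvalues of $A_\xi$ are the $c_j(y)$. By (11) and (18), $\sum\beta_jc_j(x)=0$ on a set of density 1 at $y$. Therefore

$$\sum_j\beta_j\nabla c_j(y)=0.\tag{19}$$

For $x$ near $y$, the partial sum $x_{I_j}$ is pure and $c_j(x)=\varphi(x_{I_j})$. If $x=y+z$ with $\Pi_{c_j(y)}z=0$, then $x_{I_j}=y_{I_j}+o(|z|)$ by (12), and $y_{I_j}\ne0$. As $\varphi$ is locally Lipschitz, $\nabla c_j(y)$ vanishes on every eigenspace except possibly the $j$th. By (19) it vanishes there too.

So $\nabla c_j=0$ almost everywhere, and the atoms are locally constant on $U$.

*Step 4: conclusion.* Over a small ball in $U$ only finitely many spectra occur. Choose one of them, $\Sigma$, with positive $M$-measure. It has $s$ distinct values $c_1,\dots,c_s$. Restrict $M$ to the tuples of spectrum $\Sigma$, and let $h\le1$ be the Lebesgue density of its image under $Y$.

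Let $y$ be regular. If the spectrum of $A_\xi$ is not $\Sigma$, then Steps 1 and 2 show that the averages of $h$ over small balls centred at $y$ tend to 0.

Suppose that it is $\Sigma$. For almost every $z\in H$, all $\Pi_{c_j}z$ are non-zero. Then $|\Pi_{c_j}(y+\tau z)|$ is at least a positive multiple of $\tau$ for small $\tau>0$. By (12) and (17), $\mu_{y+\tau z}$ has an atom in any prescribed neighbourhood of each $c_j$ once $\tau$ is small enough.

So $y+\tau z\in U$ on some interval $0<\tau<\tau_0$. By Step 3 the atoms are constant on this interval, hence equal to $c_1,\dots,c_s$. The same holds on $-H$. By dominated convergence, the open set where the atoms are exactly $c_1,\dots,c_s$ has density 1 at $y$. Together with (18), this shows that the averages of $h$ tend to 1.

By Lebesgue's differentiation theorem, $h$ is almost everywhere the indicator of a set. This set has positive measure, and density 0 or 1 at every regular point. The two facts above give $h=1$ almost everywhere. So almost every tuple has spectrum $\Sigma$, and by continuity every tuple in $\mathcal X$ does. □

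**Proof of Theorem 1, part 4.** Let $c_1,\dots,c_s$ be the distinct values of the common spectrum, with multiplicities $\beta_j$. Since $P_X=P$, the closed sets $S_j=\{[x]\in\operatorname{supp}P:\varphi(x)=c_j\}$ partition $\operatorname{supp}P$, and $P(S_j)=\beta_j/d$. In particular $s\le d$. Choose the pair $N_{-1},N_1$, possibly equal, so that $s$ is maximal, and put $N=N_0$.

*The splitting.* Every $\mu_x$ is carried by $\{c_1,\dots,c_s\}$. Let $v_j(x)$ be the sum of the terms with $\varphi=c_j$ in a decomposition of $x$. Every $y$ satisfies $D(y)=0$ for some extreme point $\xi$. For this $\xi$, (12) shows that $v_j(y)$ does not depend on the decomposition and that $v_j$ is continuous at $y$.

Homogeneity and the relation $v_j\circ T_r=r_jv_j$ follow by rescaling decompositions. Thus $T_r$ is a homeomorphism with inverse $T_{1/r}$. In (4), it multiplies exactly $\beta_j$ of the $\lambda_i$ by $r_j$, so it multiplies volumes by $\prod r_j^{\beta_j}$. Vectors on the axes of $\operatorname{supp}P$ are pure, so such an axis lies in $S_j$ if and only if $v_j(x)=x$.

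This proves (3) and assertion (a) with $k_j=\beta_j/\iota$, once we know that the $\beta_j$ are even in the complex case.

*Parity for $\mathbb F=\mathbb C$.* The set $K_j=\{x:v_j(x)=x\}$ is a union of complex lines and contains the range of $v_j$. The function $\|x-v_j(x)\|$ is of the form $m_g$, so it is Lipschitz, and it vanishes on $K_j$. Over the tube

$$E_\varepsilon=\{x:1\le|x|\le2,\ \operatorname{dist}(x,K_j)\le\varepsilon\}$$

all $\lambda_i$ are therefore bounded, and $d-\beta_j$ of them are $O(\varepsilon)$. By (4), $\operatorname{vol}E_\varepsilon=O(\varepsilon^{d-\beta_j})$.

Let $n_j=\lfloor\beta_j/2\rfloor$, and let $Q$ be uniformly distributed among the complex $n_j\times(q+1)$ matrices of operator norm at most 1. The expected volume of $\{x\in E_\varepsilon:|Qx|\le\varepsilon\}$ is $O(\varepsilon^{d-\beta_j+2n_j})=O(\varepsilon^{d-1})$. If $Q$ vanishes on a complex line of $K_j$, this volume is at least a fixed multiple of $\varepsilon^{d-2}$. That event thus has probability zero.

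So there are matrices $Q_j$ with no zero on $K_j\setminus\{0\}$. The map $x\mapsto(Q_jv_j(x))_j$ is continuous and odd, and has no zero on the unit sphere. By the Borsuk–Ulam theorem, $2\sum n_j\ge d=\sum\beta_j$. Hence every $\beta_j$ is even.

*The MLE's.* Let $N'$ be an MLE with $Z=1$, and $\psi=\log(N'/N_1)$. By Proposition 1, $N_1\#_\varepsilon N'$ is an MLE, and the logarithm of its ratio to $N_{-1}$ equals $2\varphi+\varepsilon\psi$ on $\operatorname{supp}P$. If $\psi$ were not constant on some $S_j$, this function would take more than $s$ values for small $\varepsilon$, against the maximality of $s$.

So $N'=a_jN$ on $S_j$ for some $a_j>0$. By Theorem 2, $N'$ is additive on the cones spanned by the tuples of $\mathcal X$. These cones cover $\mathbb R^d$, whence $N'=N_a$.

Conversely, a convex $N_a$ is a norm. It is additive on these cones, and $\prod_iN_a(X_i)=\prod_ja_j^{\beta_j}$ is constant. By Theorem 2 it is an MLE.

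Finally, $a\mapsto N_a$ is linear and injective. The admissible $a$ form a convex cone containing the vectors $(e^{tc_j})_j$, $|t|\le1$, which span $\mathbb R^s$. Its section by $\sum a_j=1$ is a convex set of dimension $s-1$. □

## Appendix A. Equality in the dual logarithmic Brunn–Minkowski inequality

**Proposition 2.** *Let $N,N'$ be norms on $\mathbb R^d$ and $0<t<1$. Equality holds in* (6) *if and only if there are a splitting $v_1,\dots,v_s$ and numbers $a_j>0$ such that*

$$N=\sum_jN\circ v_j,\qquad N'=\sum_ja_j\,N\circ v_j.$$

**Proof.** For any splitting, (3) and continuity give $v_j\circ v_j=v_j$ and $v_l\circ v_j=0$ for $l\ne j$.

Suppose that equality holds. Let $X$ be a frame of $N\#_tN'$ with values in $\{N^{1-t}N'^{\,t}=1\}$, and put $P=P_X$. By Theorem 2, $N\#_tN'$ is an MLE of $P$. Moreover $(1-t)\rho_P(N)+t\rho_P(N')=\rho_P(N\#_tN')$. So $N$ and $N'$ are MLE's, and part 4 of Theorem 1 gives the representation.

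Conversely, the representation gives $N'=N\circ T_a$ and

$$(N\#_tN')(x)\le\sum_j(N\#_tN')(v_j(x))\le\sum_ja_j^tN(v_j(x))=N(T_{a^t}x).$$

By (3), $Z(N\#_tN')\ge Z(N)\prod a_j^{-tk_j}=Z(N)^{1-t}Z(N')^t$. □

The equality cases suggested in [13] correspond to linear splittings, for which the two unit balls are linearly equivalent. They are not the only ones. By Proposition 1 and the example of Section 5, the cube and the cross-polytope give equality, and they are not linearly equivalent for $d\ge3$.
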